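\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
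\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Near-Optimal Safe Screening for Multi-Task Feature Learning\\ via Dual Quadratic Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening removes features of a multi-task feature learning (MTFL) model that are certain to have zero coefficients in all tasks. The DPC rule of Wang and Ye uses the solution at a parameter $\lambda_0$ to enclose the dual solution at $\lambda<\lambda_0$ in a ball. This ball, and the balls and domes proposed since, have size of order $(\lambda_0-\lambda)/\lambda$. We propose a rule based on \textbf{d}ual \textbf{q}uadratic \textbf{c}uts (DQC). Its safe region lies inside the DPC, Gap Safe, RYU and Dynamic Sasvi regions, and it is \emph{exactly} the closure of the set of dual solutions consistent with its input. We bound the resulting nonconvex test by a convex program with error $O((\lambda_0-\lambda)^2)$. Thus DQC is optimal to second order among safe rules with the same input, whereas the earlier rules in general lose a first-order term. For all data matrices of full row rank and almost every response, DQC discards every feature whose margin exceeds $C(\lambda_0-\lambda)$, with one constant $C$ for the whole path: the factor $1/\lambda$ disappears. Moreover, from a single solution at a small $\lambda_0$, DQC matches the ideal rule that knows the dual solution, at \emph{every} $\lambda<\lambda_0$. From the same solution, the earlier rules discard no feature shared by two tasks once $\lambda_0/\lambda$ exceeds a constant. DQC is also safe with inexact solutions.
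\end{abstract}

\section{Introduction}

Multi-task feature learning (MTFL) fits several related tasks at once and uses a group penalty to make them select the same features \citep{Argyriou2007}. In high dimensions most features are \emph{inactive}, that is, their coefficients vanish in every task. \emph{Safe screening} \citep{Ghaoui2012} detects such features before the problem is solved. It encloses the dual optimal solution in a region and discards each feature whose dual constraint is slack throughout that region. For MTFL with one data matrix per task, \citet{WangYe2015} developed the DPC rule, which extends the EDPP rule for Lasso \citep{WangJMLR}. Their main result (Theorem~8 of that paper) is that the test over a ball computed from the exact solution at a larger parameter is safe.

Several other regions apply to this model. The Gap Safe regions \citep{Fercoq2015,Ndiaye2017} accept any primal point and any feasible dual point. The RYU ball \citep{Tran2023} lies inside the Gap Safe ball and unifies the known safe balls. The tightest of these constructions is a dome, the intersection of a ball and a half-space. It was introduced for exact solutions as Sasvi \citep{Liu2014}, and for inexact ones as Dynamic Sasvi \citep{Yamada2021} and the H\"older dome \citep{Tran2022}. Ellipsoidal regions have been obtained from the ellipsoid method \citep{Dai2012,Mialon2020}, and smaller balls from the local curvature of the loss \citep{Dantas2021}.

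However, the balls and domes above extract only a \emph{linear} cut from the primal point, although the dual constraints of MTFL are quadratic. They also treat the $T$ tasks as one long vector. In this paper, we use both the quadratic constraints and the task structure. The resulting rule, based on \textbf{d}ual \textbf{q}uadratic \textbf{c}uts (DQC), has three properties.
\begin{enumerate}
\item Its region lies inside the dome, and no smaller closed region is safe for the same input (Theorems~\ref{thm:estimation} and~\ref{thm:exact}). One version of DQC uses precisely the input of DPC. Another also uses one eigenvalue per task.
\item Its test is a convex program. It discards everything that DPC, the Gap Safe ball and the RYU ball discard, and it is optimal up to a term of second order in $\lambda_0-\lambda$ (Theorem~\ref{thm:DQC}). Even exact maximization over the dome is in general suboptimal at first order (Theorem~\ref{thm:first}).
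\item For data matrices of full row rank and almost every response, the margin that the second version needs is $O(\lambda_0-\lambda)$ uniformly down to $\lambda=0$. The bound given by the dome grows like $(\lambda_0-\lambda)/\lambda$ (Theorem~\ref{thm:path}). A closed-form test suffices for this gain.
\end{enumerate}

Some of our tools have precedents. The weighted Gram matrix that we use comes from the variational form of the group norm \citep{Argyriou2007,Bach2012}. The closest use of such a matrix for screening is in optimal design, where the information matrix of the current design serves to remove design points \citep{Harman2007,Pronzato2021}. The $c$- and $L$-optimal design problems correspond to regression with a squared penalty \citep{Sagnol2023}. Describing all instances consistent with given information is the viewpoint of the interpolation conditions of \citet{Taylor2017}. To our knowledge, the three results above are new.

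Section~\ref{sec:basics} recalls the model. Section~\ref{sec:dual} reviews the dual problem and the existing regions. We develop DQC in Section~\ref{sec:DQC}, compare it with the existing rules in Section~\ref{sec:comparison}, and conclude in Section~\ref{sec:conclusion}. Proofs omitted from the main text are in the appendix.

\medskip\noindent
{\bf Notation}: We write $\|\cdot\|$ for the Euclidean norm and $\|\bu\|_H^2=\bu^\top H\bu$. Let $N=\sum_{t=1}^TN_t$. A vector $\theta\in\R^N$ has blocks $\theta_t\in\R^{N_t}$, and a block diagonal matrix $L$ has blocks $L_t\in\R^{N_t\times N_t}$. The symbol $\preceq$ is the semidefinite order, and $\smin(L)$ is the smallest eigenvalue of $L$. A matrix $W$ has rows $\w^\ell$ and columns $\w_t$, and $\|W\|_{2,1}=\sum_\ell\|\w^\ell\|$.

\section{Basics}\label{sec:basics}

Task $t$ has a data matrix $X_t\in\R^{N_t\times d}$ and a response $\y_t\in\R^{N_t}$. We assume $\y_t\ne0$, since a task with zero response has zero coefficients and can be deleted. The MTFL model is
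\begin{equation}\label{eq:primal}
\min_{W\in\R^{d\times T}}\ P_\lambda(W)=\sum_{t=1}^T\tfrac12\|\y_t-X_t\w_t\|^2+\lambda\|W\|_{2,1},\qquad\lambda>0.
\end{equation}
Feature $\ell$ consists of the $\ell$th columns $\x_\ell^{(1)},\dots,\x_\ell^{(T)}$ of the data matrices. Let $Q_\ell$ be the block diagonal matrix with blocks $\x_\ell^{(t)}\x_\ell^{(t)\top}$, and let
\[
g_\ell(\theta)=\theta^\top Q_\ell\theta=\sum_{t=1}^T\ip{\x_\ell^{(t)}}{\theta_t}^2,\qquad
\rho_\ell=\max_t\|\x_\ell^{(t)}\|,\qquad \lmax=\max_\ell\sqrt{g_\ell(\y)}.
\]
Note that $\sqrt{g_\ell}$ is a seminorm. The solution of (\ref{eq:primal}) is zero if and only if $\lambda\ge\lmax$.

\section{The Dual Problem}\label{sec:dual}

The dual of (\ref{eq:primal}) is
\[
\max_{\theta\in\cF}\ D_\lambda(\theta)=\lambda\ip{\y}{\theta}-\tfrac{\lambda^2}{2}\|\theta\|^2,\qquad
\cF=\{\theta:g_\ell(\theta)\le1,\ \ell=1,\dots,d\}.
\]
Strong duality holds, and the dual solution $\theta^*(\lambda)$ is the projection of $\y/\lambda$ onto $\cF$. We use the KKT conditions \citep[Sections~3 and~4.1]{WangYe2015} in the following form.

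\begin{lemma}\label{lem:KKT}
A point $\theta\in\cF$ equals $\theta^*(\lambda)$ if and only if there are weights $\eta_\ell\ge0$ with
\[
\y-\lambda\theta=\sum\nolimits_\ell\eta_\ell Q_\ell\theta,\qquad \eta_\ell(1-g_\ell(\theta))=0\quad\text{for all }\ell.
\]
The primal solutions are the matrices $w_{\ell t}=\eta_\ell\ip{\x_\ell^{(t)}}{\theta_t}$ obtained from such weights, and they satisfy $\|\w^\ell\|=\eta_\ell$.
\end{lemma}

A \emph{reference pair} is any $(W,\p)\in\R^{d\times T}\times\cF$. We associate with it
\[
\z_t=X_t\w_t,\qquad\nu=\|W\|_{2,1},\qquad G=\sum\nolimits_\ell\|\w^\ell\|Q_\ell,\qquad\Gap=P_\lambda(W)-D_\lambda(\p).
\]
The pair is \emph{exact at} $\lambda_0\in(\lambda,\lmax]$ if it is primal and dual optimal at $\lambda_0$. We then write $\Delta=\lambda_0-\lambda$, and Lemma~\ref{lem:KKT} gives
\begin{equation}\label{eq:exactpair}
\z=\y-\lambda_0\p=G\p,\qquad\ip{\z}{\p}=\nu.
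\end{equation}

The existing regions have a common description. For $\tau\ge0$, let
\[
\phi_\tau(\theta)=\ip{\y-\lambda\theta}{\p-\theta}+\tau(\ip{\z}{\theta}-\nu),\qquad\cB_\tau=\{\theta:\phi_\tau(\theta)\le0\}.
\]
Each $\cB_\tau$ is a ball. The RYU ball is $\cB_1$, the Gap Safe ball contains $\cB_1$, and the dynamic EDPP ball of \citet{Yamada2021} is $\cB_\tau$ for a suitable $\tau$ \citep[Propositions~4.4 and~4.6]{Tran2023}.

When $\ip{\z}{\p}=\nu$, the segment from $\p$ to $(\y-\tau\z)/\lambda$ is a diameter of $\cB_\tau$. Hence, for a pair exact at $\lambda_0<\lmax$, the DPC ball \citep[Theorem~5]{WangYe2015} is $\cB_\tau$ with $\tau=\ip{\y-\lambda\p}{\z}/\|\z\|^2\ge0$. For $\lambda_0=\lmax$, the DPC ball is given by the same formula for the following pair: $\p=\y/\lmax$, and $W$ has the single nonzero row $w_{\ell t}=\ip{\x_\ell^{(t)}}{\p_t}$, where $g_\ell(\p)=1$.

The intersection of all these balls is the Dynamic Sasvi dome
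\begin{equation}\label{eq:dome}
\cD=\{\theta:\ip{\y-\lambda\theta}{\p-\theta}\le0,\ \ip{\z}{\theta}\le\nu\}.
\end{equation}
It also lies inside the Gap Safe dome \citep{Yamada2021}. We therefore take $\cD$ as the benchmark.

\section{The DQC Rule}\label{sec:DQC}

We give the guidelines in Section~\ref{sec:guide}, construct the region in Section~\ref{sec:estimation}, and bound $g_\ell$ over it in Section~\ref{sec:nonconvex}. The rule is stated in Section~\ref{sec:rule}.

\subsection{Guidelines for Developing DQC}\label{sec:guide}

By Lemma~\ref{lem:KKT},
\begin{equation}\tag{R}\label{eq:ideal}
g_\ell(\theta^*(\lambda))<1\ \Rightarrow\ \text{row $\ell$ of every solution of (\ref{eq:primal}) is zero}.
\end{equation}
We call (\ref{eq:ideal}) the \emph{ideal rule}, and $1-\sqrt{g_\ell(\theta^*(\lambda))}$ the \emph{margin} of feature $\ell$. A practical rule needs a computable upper bound on $g_\ell(\theta^*(\lambda))$.

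Adding the dual constraints with weights $\|\w^\ell\|$ gives $\theta^\top G\theta\le\nu$ on $\cF$. This quadratic cut will replace the half-space in (\ref{eq:dome}). To control the cost, we allow simpler matrices in place of $G$. A block diagonal matrix $L$ is \emph{admissible} for the reference pair if
\[
0\preceq L\preceq G\qquad\text{and}\qquad\z\z^\top\preceq\nu L.
\]

\begin{lemma}\label{lem:admissible}
The matrix $G$ is admissible. For an exact pair, every admissible $L$ satisfies $L\p=\z$. Moreover, for an exact pair and any $0\le\sigma_t\le\smin(G_t)$, the matrix $L^\sigma$ with blocks
\begin{equation}\label{eq:Lsigma}
L^\sigma_t=\sigma_tI+\frac{(\z_t-\sigma_t\p_t)(\z_t-\sigma_t\p_t)^\top}{\ip{\z_t-\sigma_t\p_t}{\p_t}}
\end{equation}
is admissible. The fraction is read as zero when its denominator vanishes.
\end{lemma}

\begin{remark}
Two choices of $\sigma$ are of interest. With $\sigma=0$, the matrix $L^0$ depends only on $\y$, $\lambda_0$ and $\theta^*(\lambda_0)$, which are the inputs of DPC. With $\sigma_t=\smin(G_t)$, we obtain a matrix $L^{\min}$ that satisfies $\smin(L^{\min})=\smin(G)$. If $W$ has $k$ nonzero rows, computing these eigenvalues by dense linear algebra costs $O(\sum_t(kN_t^2+N_t^3))$, independently of $d$.
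\end{remark}

\subsection{Estimation of the Dual Optimal Solution}\label{sec:estimation}

\subsubsection{The general case}

Fix a reference pair and an admissible $L$. Consider the convex cone
\[
\cK=\left\{\mu=(\alpha,\beta,a,b)\in\R\times\R\times\R^T\times\R^T:\ \alpha\ge0,\
\begin{pmatrix}\beta&b_t\\ b_t&a_t\end{pmatrix}\succeq0\ \text{ for all }t\right\}.
\]
Each $\mu\in\cK$ defines a \emph{quadratic cut}
\begin{equation}\label{eq:cut}
q_\mu(\theta)=\alpha(\theta^\top L\theta-\nu)+\sum_{t=1}^T\ip{\y_t-\lambda\theta_t}{2b_t\p_t-(\beta+a_t)\theta_t}.
\end{equation}
This function is linear in $\mu$ and convex in $\theta$. Its second term is a version of the variational inequality in (\ref{eq:dome}) in which each task has its own weights. Our region is
\[
\cR=\{\theta:q_\mu(\theta)\le0\ \text{ for all }\mu\in\cK\}.
\]

Let $\mu(\tau)\in\cK$ have $\alpha=\tau/2$ and $\beta=a_t=b_t=1/2$, and let $\cE_\tau$ be the ellipsoid $\{q_{\mu(\tau)}\le0\}$. Completing the square gives $q_{\mu(1)}(\theta)=\|\theta-\bo\|_H^2-r^2$, where
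\[
H=\lambda I+\tfrac12L,\qquad\bo=\tfrac12H^{-1}(\y+\lambda\p),\qquad r^2=\|\bo\|_H^2+\tfrac{\nu}{2}-\ip{\y}{\p}.
\]

\begin{theorem}\label{thm:estimation}
For every reference pair and every admissible $L$, the following hold.
\begin{enumerate}
\item $\theta^*(\lambda)\in\cR$.
\item Let $u_t(\theta)=\ip{\y_t-\lambda\theta_t}{\p_t}$ and $v_t(\theta)=\ip{\y_t-\lambda\theta_t}{\theta_t}$. Then $\theta\in\cR$ if and only if
\begin{equation}\label{eq:explicit}
\theta^\top L\theta\le\nu,\qquad v_t(\theta)\ge0\ \text{ for all }t,\qquad\sum_t\frac{u_t(\theta)^2}{v_t(\theta)}\le\sum_tv_t(\theta),
\end{equation}
where $0/0=0$ and $u^2/0=\infty$ for $u\ne0$.
\item $\cE_\tau\subseteq\cB_\tau$ for all $\tau\ge0$. Hence $\cR$ is a compact convex subset of $\cD$.
\item $0\le r^2\le\Gap/\lambda$. For an exact pair,
\begin{equation}\label{eq:seq}
q_{\mu(1)}(\p+\delta)=\|\delta\|_H^2-\Delta\ip{\p}{\delta},\qquad r=\tfrac{\Delta}{2}\|\p\|_{H^{-1}}.
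\end{equation}
\end{enumerate}
\end{theorem}

\subsubsection{Exactness of the estimation}

Suppose that the pair is exact at $\lambda_0<\lmax$. A \emph{completion} is a family of data matrices $X'_t\in\R^{N_t\times d'}$, with any number $d'$ of features, that has the following property: the MTFL model with these matrices and response $\y$ has an optimal pair $(W',\p)$ at $\lambda_0$ for which $L$ is admissible. The given data form a completion, and the input $(\y,\lambda_0,\p,L)$ could have come from any other one. For $L=L^0$, Lemma~\ref{lem:admissible} shows that the completions are simply all data matrices whose dual solution at $\lambda_0$ is $\p$.

\begin{theorem}\label{thm:exact}
For a pair exact at $\lambda_0<\lmax$ and an admissible $L$, the region $\cR$ is the closure of the set of dual solutions at $\lambda$ of all completions.
\end{theorem}

Thus every closed safe region computed from $(\y,\lambda,\lambda_0,\p,L)$ contains $\cR$.

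\subsection{Solving the Nonconvex Problem}\label{sec:nonconvex}

The best bound that $\cR$ can give is $S_\ell=\max_{\theta\in\cR}g_\ell(\theta)$. This is a nonconvex problem, and we replace it by
\begin{equation}\label{eq:s}
s_\ell=\inf_{\mu\in\cK}\ \sup_{\theta\in\R^N}\ \{g_\ell(\theta)-q_\mu(\theta)\}.
\end{equation}
To measure the loss, we define
\[
\kappa_\ell=\max_t\ \x_\ell^{(t)\top}H_t^{-1}\x_\ell^{(t)},\qquad\omega_\ell=r\sqrt{\kappa_\ell},\qquad
\hat s_\ell=\left(\sqrt{g_\ell(\bo)}+\omega_\ell\right)^2.
\]
Since $\kappa_\ell\le2\rho_\ell^2/(2\lambda+\smin(L))$, part~4 of Theorem~\ref{thm:estimation} yields
\begin{equation}\label{eq:omega}
\omega_\ell^2\le\frac{2\rho_\ell^2\,\Gap}{\lambda(2\lambda+\smin(L))},\qquad\text{and}\qquad
\omega_\ell\le\frac{\rho_\ell\|\p\|\,\Delta}{2\lambda+\smin(L)}\quad\text{for an exact pair}.
\end{equation}

We need two classical results. The \emph{S-lemma} \citep[see][]{Polik2007} concerns quadratic functions $f$ and $q$ on $\R^N$: if $q$ takes a negative value and $f\ge0$ on $\{q\le0\}$, then $f+\gamma q\ge0$ on $\R^N$ for some $\gamma\ge0$. The theorem of \citet{Fan1957} concerns finitely many real-valued convex functions on $\R^N$: if there is no point at which all are negative, then some convex combination of them is nonnegative on $\R^N$.

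\begin{theorem}\label{thm:nonconvex}
For every reference pair and every admissible $L$, the following hold.
\begin{enumerate}
\item Let $A_t(\mu)=\alpha L_t+\lambda(\beta+a_t)I-\x_\ell^{(t)}\x_\ell^{(t)\top}$ and $\bc_t(\mu)=\frac12(\beta+a_t)\y_t+\lambda b_t\p_t$. Then $s_\ell$ is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\inf_{\mu\in\cK,\ \zeta\in\R^T}\ \alpha\nu+\sum_t\big(\zeta_t-2b_t\ip{\y_t}{\p_t}\big)
\quad\text{s.t.}\quad
\begin{pmatrix}A_t(\mu)&-\bc_t(\mu)\\-\bc_t(\mu)^\top&\zeta_t\end{pmatrix}\succeq0\ \text{ for all }t.
\end{equation}
\item $s_\ell\le\max_{\cE_\tau}g_\ell\le\max_{\cB_\tau}g_\ell$ for all $\tau\ge0$.
\item $s_\ell\le\hat s_\ell\le\big(\sqrt{g_\ell(\theta^*(\lambda))}+2\omega_\ell\big)^2$.
\item $S_\ell\le s_\ell\le S_\ell+\omega_\ell^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Expanding (\ref{eq:cut}) gives
\[
g_\ell(\theta)-q_\mu(\theta)=\alpha\nu-2\sum_tb_t\ip{\y_t}{\p_t}+\sum_t\big[2\ip{\bc_t(\mu)}{\theta_t}-\theta_t^\top A_t(\mu)\theta_t\big].
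\]
The $t$th bracket is at most $\zeta_t$ for all $\theta_t$ if and only if the $t$th matrix in (\ref{eq:sdp}) is positive semidefinite.

2. Let $m=\max_{\cE_\tau}g_\ell$. If $q_{\mu(\tau)}$ takes a negative value, the S-lemma gives $\gamma\ge0$ with $g_\ell-q_{\gamma\mu(\tau)}\le m$ on $\R^N$. Otherwise $\cE_\tau=\{\theta^*(\lambda)\}$ and $q_{\mu(\tau)}(\theta)\ge\lambda\|\theta-\theta^*(\lambda)\|^2$, so $\sup(g_\ell-q_{\gamma\mu(\tau)})\to m$ as $\gamma\to\infty$. In both cases $s_\ell\le m$. The second inequality follows from $\cE_\tau\subseteq\cB_\tau$.

3. The Cauchy--Schwarz inequality in each block gives $Q_\ell\preceq\kappa_\ell H$. Hence $\sqrt{g_\ell(\theta-\bo)}\le\omega_\ell$ for all $\theta\in\cE_1$, and in particular for $\theta^*(\lambda)$. Both claims now follow from part~2 and the triangle inequality.

4. Every cut is nonpositive on $\cR$, so $S_\ell\le s_\ell$. For the upper bound we first make the objective concave by a quadratic perturbation, a standard device in global optimization \citep{Androulakis1995}. Fix $\kappa>\kappa_\ell$ and $m>S_\ell+\kappa r^2$. The quadratic $f=g_\ell-\kappa q_{\mu(1)}$ is strictly concave, and $f<m$ on $\cR$ because $q_{\mu(1)}\ge-r^2$.

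The set $\{f\ge m\}$ is therefore compact and disjoint from $\cR$. It is covered by finitely many open sets $\{q_{\mu^j}>0\}$ with $\mu^1,\dots,\mu^J\in\cK$. The function $\max\{m-f,q_{\mu^1},\dots,q_{\mu^J}\}$ is continuous, positive and coercive, so it is at least some $\epsilon>0$. The theorem of \citet{Fan1957} gives $\pi_0,\dots,\pi_J\ge0$ with
\[
\pi_0(m-f)+\sum\nolimits_{j\ge1}\pi_jq_{\mu^j}\ge\epsilon\quad\text{on }\R^N.
\]
Evaluating at $\theta^*(\lambda)\in\cR$ shows that $\pi_0>0$. Thus $\mu=\kappa\mu(1)+\sum_{j\ge1}(\pi_j/\pi_0)\mu^j$ lies in $\cK$ and satisfies $g_\ell-q_\mu\le m$ on $\R^N$. So $s_\ell\le m$. Letting $m\downarrow S_\ell+\kappa r^2$ and then $\kappa\downarrow\kappa_\ell$ completes the proof.
\end{proof}

\noindent\textbf{Computing $\hat s_\ell$ and $s_\ell$.}
Consider an exact pair and $L=L^\sigma$. Each $H_t$ is a multiple of the identity plus a matrix of rank at most one with range in the span of $\y_t$ and $\p_t$. By the Sherman--Morrison formula, $\hat s_\ell$ costs $O(T)$ operations once the numbers $\|\x_\ell^{(t)}\|$, $\ip{\x_\ell^{(t)}}{\y_t}$ and $\ip{\x_\ell^{(t)}}{\p_t}$ are known. Only the last of these changes along the path, so one pass over the data per step suffices, as for DPC.

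The same numbers determine $s_\ell$. Indeed, the span of $\y_t,\p_t,\x_\ell^{(t)}$ contains $\bc_t(\mu)$, and $A_t(\mu)$ acts as a nonnegative multiple of the identity on its orthogonal complement. Hence (\ref{eq:sdp}) reduces to a program with $3T+2$ variables and blocks of order at most four, whatever the values of $N$ and $d$. It costs more than the DPC test, but it is needed only when $\hat s_\ell\ge1$. It may be stopped early, because every feasible point gives a safe bound.

\subsection{The Proposed DQC Rule}\label{sec:rule}

DQC discards feature $\ell$ when $s_\ell<1$. Its \emph{closed-form version} does so when $\hat s_\ell<1$.

\begin{theorem}[DQC]\label{thm:DQC}
For every reference pair and every admissible $L$, the following hold.
\begin{enumerate}
\item If $s_\ell<1$, then row $\ell$ of every solution of (\ref{eq:primal}) is zero.
\item DQC discards every feature that is discarded by the DPC, Gap Safe, dynamic EDPP or RYU ball of the same pair.
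\item DQC and its closed-form version discard every feature with margin greater than $2\omega_\ell$.
\item Suppose that the pair is exact at $\lambda_0<\lmax$ and that $s_\ell>1+\omega_\ell^2$. Then some completion contains feature $\ell$ and has it active in every solution at $\lambda$. Consequently, no safe rule that depends only on $\y,\lambda,\lambda_0,\theta^*(\lambda_0),L$ and $\x_\ell^{(1)},\dots,\x_\ell^{(T)}$ can discard it.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $g_\ell(\theta^*(\lambda))\le S_\ell\le s_\ell$, so part~1 follows from (\ref{eq:ideal}). Parts~2 and~3 follow from the same parts of Theorem~\ref{thm:nonconvex}.

In part~4 we have $S_\ell>1$. By Theorem~\ref{thm:exact}, some completion has a dual solution $\theta$ at $\lambda$ with $g_\ell(\theta)>1$. Append feature $\ell$ to it, and append a zero row to its solution $W'$ at $\lambda_0$. Since $g_\ell(\p)\le1$, Lemma~\ref{lem:KKT} shows that the result is again a completion. Suppose that one of its solutions at $\lambda$ has a zero row for the appended feature. The other rows then solve the problem without that feature, so the residual is $\lambda\theta$. Thus $\theta$ is also the dual solution of the enlarged problem, which contradicts $g_\ell(\theta)>1$.
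\end{proof}

With $L=L^0$, part~4 covers every safe rule that has the input of DPC. Such a rule can do better than DQC only on features with $1\le s_\ell\le1+\omega_\ell^2$, and $\omega_\ell^2=O(\Delta^2)$ by (\ref{eq:omega}).

\begin{remark}
We do not claim that $s_\ell=S_\ell$. Accordingly, the inclusion $\cR\subseteq\cD$ gives only $s_\ell\le\max_{\cD}g_\ell+\omega_\ell^2$ in general. The maximum of a quadratic over a ball and one half-space has an exact convex formulation \citep{Sturm2003}, so one may use $\min\{s_\ell,\max_{\cD}g_\ell\}$ if a test that is never weaker than the dome is required.
\end{remark}

\section{Comparison with Existing Rules}\label{sec:comparison}

We compare DQC with exact maximization over the dome $\cD$. Each lower bound on $\max_{\cD}g_\ell$ below also applies to the DPC, Gap Safe, dynamic EDPP and RYU regions of the same pair, because they contain $\cD$. For a pair exact at $\lambda_0<\lmax$, we have $\z\ne0$, and we write $\bu^\perp$ for the component of $\bu$ orthogonal to $\z$.

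\subsection{Small Steps}

\begin{theorem}\label{thm:first}
Fix a pair exact at $\lambda_0<\lmax$, an admissible $L$ and a feature $\ell$, and let $\bh=Q_\ell\p$. Suppose that $\p^\perp$ and $\bh^\perp$ are nonzero and that
\[
L\be\ne0,\qquad\text{where}\quad\be=\frac{\p^\perp}{\|\p^\perp\|}+\frac{\bh^\perp}{\|\bh^\perp\|}.
\]
Then there is $c>0$ such that $s_\ell\le\max_{\cD}g_\ell-c\Delta$ for all sufficiently small $\Delta>0$.
\end{theorem}

For $L=L^0$, the condition $L\be\ne0$ says that $\ip{\z_t}{\be_t}\ne0$ for some task $t$. These $T$ numbers sum to zero. The condition therefore always fails for one task, whereas for several tasks it fails only if each number vanishes separately. Thus the task structure gives a first-order gain with no input beyond that of DPC.

\subsection{The Whole Regularization Path}

We now assume that each $X_t$ has full row rank, as is typical when $d\gg N_t$. Any nonzero $X_t$ can be brought to this form without changing the primal solutions: replace $(X_t,\y_t)$ by $(U_t^\top X_t,U_t^\top\y_t)$, where the columns of $U_t$ are an orthonormal basis of the range of $X_t$. For $T\ge2$, let $\chi_\ell$ be the second largest of the numbers $\|\x_\ell^{(t)}\|$. Then $\chi_\ell>0$ means that feature $\ell$ is nonzero in at least two tasks.

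\begin{theorem}\label{thm:path}
Let $X_1,\dots,X_T$ have full row rank. Run DQC, or its closed-form version, with an admissible $L$ such that $\smin(L)=\smin(G)$, for example $G$ or $L^{\min}$. For Lebesgue almost every $\y$, there are constants $C,c>0$ and $\lambda_*\in(0,\lmax)$, depending only on the data, for which the following hold.
\begin{enumerate}
\item Let $0<\lambda<\lambda_0\le\lmax$. From a pair exact at $\lambda_0$, the rule discards every feature with margin greater than $C(\lambda_0-\lambda)$.
\item Let $\lambda>0$ and $0<\epsilon\le1$. From any pair with $\Gap\le\epsilon\min P_\lambda$, the rule discards every feature with margin greater than $C\sqrt\epsilon$.
\item Let $0<\lambda<\lambda_0\le\lambda_*$. From a pair exact at $\lambda_0$, the rule discards exactly the features that the ideal rule (\ref{eq:ideal}) discards.
\item Suppose that $T\ge2$ and that some $N_t\ge2$. In the setting of part~3,
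\[
\max_{\theta\in\cD}\sqrt{g_\ell(\theta)}\ \ge\ c\,\chi_\ell\,\frac{\lambda_0-\lambda}{\lambda}\qquad\text{for all }\ell.
\]
Hence there is $M>1$, depending only on the data, such that the dome discards no feature with $\chi_\ell>0$ when $\lambda\le\lambda_0/M$.
\end{enumerate}
\end{theorem}

Part~1 immediately gives a sequential rule that needs only finitely many reference solutions.

\begin{corollary}\label{cor:grid}
In the setting of Theorem~\ref{thm:path}, let $\gamma\in(0,1)$ and $K=\lceil C\lmax/\gamma\rceil$. Suppose that the solutions at $\lambda_k=(1-k/K)\lmax$, $k=0,\dots,K-1$, are known. Then, at every $\lambda\in(0,\lmax)$, DQC run from the nearest larger grid point discards all features with margin greater than $\gamma$.
\end{corollary}

In contrast, the dome discards a shared feature at a step below $\lambda_*$ only if the two parameters have ratio less than $M$. Reaching a small $\lambda$ by such steps takes $\Omega(\log(1/\lambda))$ solutions.

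\begin{remark}
Part~2 also has no analogue for the dome. A pair exact at $\lambda_0=M\lambda\le\lambda_*$ has $\Gap=\frac12\Delta^2\|\p\|^2=O(\lambda^2)$, while $\min P_\lambda\ge D_\lambda(\y/\lmax)\ge\lambda\|\y\|^2/(2\lmax)$. Its relative gap thus tends to zero with $\lambda$, yet by part~4 the dome discards no shared feature.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the smallest safe region for MTFL that can be computed from the previous dual solution and an admissible matrix. The resulting rule, DQC, contains DPC, accepts inexact solutions, and is optimal to second order in the step. With one additional eigenvalue per task, it removes the factor $1/\lambda$ from the margin that the existing balls and domes require. Our results concern screening power, and we have not measured running times. The constants in Theorem~\ref{thm:path} are not explicit, although the bounds (\ref{eq:omega}) can be evaluated at each step. It remains open whether $S_\ell$ itself can be computed in polynomial time.

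\appendix

\section{Proof of Lemma~\ref{lem:admissible}}

Two applications of the Cauchy--Schwarz inequality give
\[
|\ip{\z}{\theta}|=\Big|\sum_\ell\sum_tw_{\ell t}\ip{\x_\ell^{(t)}}{\theta_t}\Big|\le\sum_\ell\|\w^\ell\|\sqrt{g_\ell(\theta)}\le\sqrt{\nu\,\theta^\top G\theta}.
\]
Hence $G$ is admissible.

Let the pair be exact and $L$ admissible. If $\nu=0$, then $L=G=0$ and $\z=0$. Otherwise $\nu^2=\ip{\z}{\p}^2\le\nu\,\p^\top L\p$, so $\p^\top L\p\ge\nu=\p^\top G\p$. As $G-L\succeq0$, this forces $L\p=G\p=\z$.

Finally, let $B_t=G_t-\sigma_tI\succeq0$, so that $B_t\p_t=\z_t-\sigma_t\p_t$. The fraction in (\ref{eq:Lsigma}) is $B_t\p_t\p_t^\top B_t/(\p_t^\top B_t\p_t)$. It lies between $0$ and $B_t$ by the Cauchy--Schwarz inequality, and it maps $\p_t$ to $B_t\p_t$. The latter also holds when the denominator vanishes, because then $B_t\p_t=0$. Thus $0\preceq L^\sigma\preceq G$ and $L^\sigma\p=\z$. It follows that $\ip{\z}{\theta}^2=(\p^\top L^\sigma\theta)^2\le\nu\,\theta^\top L^\sigma\theta$ for all $\theta$.\qed

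\section{Proof of Theorem~\ref{thm:estimation}}

1. Let $\theta=\theta^*(\lambda)$, let $\eta$ be as in Lemma~\ref{lem:KKT}, and let $\mu\in\cK$. Since $\theta\in\cF$, we have $\theta^\top L\theta\le\theta^\top G\theta\le\nu$. Put $m_{\ell t}=\ip{\x_\ell^{(t)}}{\theta_t}$ and $n_{\ell t}=\ip{\x_\ell^{(t)}}{\p_t}$. The definition of $\cK$ gives $2b_tm_{\ell t}n_{\ell t}-a_tm_{\ell t}^2\le\beta n_{\ell t}^2$. Since $\y_t-\lambda\theta_t=\sum_\ell\eta_\ell m_{\ell t}\x_\ell^{(t)}$, the sum in (\ref{eq:cut}) equals
\[
\sum_\ell\eta_\ell\sum_t\big(2b_tm_{\ell t}n_{\ell t}-(\beta+a_t)m_{\ell t}^2\big)\le\beta\sum_\ell\eta_\ell\big(g_\ell(\p)-g_\ell(\theta)\big).
\]
This is nonpositive, because $g_\ell(\p)\le1=g_\ell(\theta)$ whenever $\eta_\ell>0$.

2. Dropping the argument of $u_t$ and $v_t$, we have
\[
q_\mu(\theta)=\alpha(\theta^\top L\theta-\nu)+\sum_t(2b_tu_t-a_tv_t)-\beta\sum_tv_t.
\]
Suppose that (\ref{eq:explicit}) holds. Since $b_t^2\le\beta a_t$, we have $2b_tu_t-a_tv_t\le\beta u_t^2/v_t$ when $v_t>0$. When $v_t=0$, we have $u_t=0$ and both sides vanish. Hence $q_\mu(\theta)\le0$.

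Conversely, let $\theta\in\cR$. Taking only $\alpha$ nonzero, or only one $a_t$ nonzero, gives the first two conditions. Now take $\alpha=0$, $\beta=1$ and $a_t=b_t^2$. The supremum over $b\in\R^T$ gives the third.

3. Admissibility yields $\ip{\z}{\theta}\le\sqrt{\nu\,\theta^\top L\theta}\le\frac12(\nu+\theta^\top L\theta)$. Therefore
\begin{equation}\label{eq:dominate}
q_{\mu(\tau)}(\theta)=\ip{\y-\lambda\theta}{\p-\theta}+\tfrac\tau2(\theta^\top L\theta-\nu)\ge\phi_\tau(\theta).
\end{equation}
So $\cE_\tau\subseteq\cB_\tau$ and $\cR\subseteq\bigcap_\tau\cB_\tau=\cD$. The set $\cR$ is closed and convex because the cuts are continuous and convex.

4. Part~1 gives $r^2\ge0$. By (\ref{eq:dominate}) and the parallelogram law,
\[
\lambda r^2\le-\lambda\min\phi_1=\tfrac14\|\y-\z+\lambda\p\|^2-\lambda\ip{\y}{\p}+\lambda\nu=\Gap-\tfrac14\|\y-\z-\lambda\p\|^2.
\]
For an exact pair we have $L\p=\z$, $\p^\top L\p=\nu$ and $\y-\lambda\p=\z+\Delta\p$. Hence
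\[
q_{\mu(1)}(\p+\delta)=-\ip{\z+\Delta\p-\lambda\delta}{\delta}+\ip{\z}{\delta}+\tfrac12\delta^\top L\delta=\|\delta\|_H^2-\Delta\ip{\p}{\delta}.
\]
Minimizing over $\delta$ gives the formula for $r$.\qed

\section{Proof of Theorem~\ref{thm:exact}}

We start with a rank-one decomposition in the spirit of \citet{Sturm2003}.

\begin{lemma}\label{lem:isotropic}
For any $\bu,\bv\in\R^n$, there is a random vector $\xi$ with finitely many values such that $\mathbb{E}\,\xi\xi^\top=I$ and every value satisfies $\ip{\xi}{\bu}^2=\|\bu\|^2$ and $\ip{\xi}{\bv}^2=\|\bv\|^2$.
\end{lemma}

\begin{proof}
If $\bu$ and $\bv$ are linearly dependent, choose an orthonormal basis in which both are multiples of the first basis vector, and let the coordinates of $\xi$ be independent uniform signs. Otherwise there are an orthonormal basis and an angle $\varphi\in(0,\pi/2)$ such that
\[
\bu/\|\bu\|=(\cos\varphi,\sin\varphi,0,\dots,0),\qquad\bv/\|\bv\|=(\cos\varphi,-\sin\varphi,0,\dots,0).
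\]
Let $(\xi_1,\xi_2)$ be $(1/\cos\varphi,0)$ with probability $\cos^2\varphi$, and $(0,1/\sin\varphi)$ with probability $\sin^2\varphi$. Let the other coordinates be uniform signs, independent of each other and of $(\xi_1,\xi_2)$. In both cases the stated properties follow by direct computation.
\end{proof}

We now prove the theorem. By (\ref{eq:exactpair}), all completions have the same $\z$ and $\nu$, and hence the same closed region $\cR$. Their dual solutions at $\lambda$ lie in $\cR$ by Theorem~\ref{thm:estimation}.

For the converse, let $\cR^+=\{\theta\in\cR:v_t(\theta)>0\text{ for all }t\}$. Since $\y_t=(\lambda_0I+L_t)\p_t\ne0$, we have $\p_t\neq0$ and
\[
u_t(\p)=v_t(\p)=\Delta\|\p_t\|^2+\p_t^\top L_t\p_t>0.
\]
Together with $\p^\top L\p=\nu$ and (\ref{eq:explicit}), this shows that $\p\in\cR^+$. Each $v_t$ is concave and nonnegative on the convex set $\cR$, so $(1-\epsilon)\theta+\epsilon\p\in\cR^+$ for $\theta\in\cR$ and $\epsilon\in(0,1]$. Thus $\cR^+$ is dense in $\cR$. It suffices to construct, for a given $\theta\in\cR^+$, a completion whose dual solution at $\lambda$ is $\theta$.

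\emph{Features for $\lambda_0$.} We have $\nu>0$ because $\lambda_0<\lmax$. Apply Lemma~\ref{lem:isotropic} to $L_t^{1/2}\p_t$ and $L_t^{1/2}\theta_t$, independently for each $t$, to obtain random vectors $\xi_t$. For each outcome $j$, of probability $\pi_j$, create a feature with columns $L_t^{1/2}\xi_t/\sqrt\nu$, $t=1,\dots,T$. Denote its matrix by $Q'_j$ and its constraint function by $g'_j$. Then
\[
\sum\nolimits_j\nu\pi_jQ'_j=L,\qquad g'_j(\p)=\frac{\p^\top L\p}{\nu}=1,\qquad g'_j(\theta)=\frac{\theta^\top L\theta}{\nu}\le1.
\]

\emph{A feature for $\lambda$.} Let $V=\sum_tv_t(\theta)$. Create one more feature, with index $0$ and columns $(\y_t-\lambda\theta_t)/\sqrt{Vv_t(\theta)}$. By (\ref{eq:explicit}),
\[
VQ'_0\theta=\y-\lambda\theta,\qquad g'_0(\theta)=1,\qquad g'_0(\p)=\frac1V\sum_t\frac{u_t(\theta)^2}{v_t(\theta)}\le1.
\]

Both $\p$ and $\theta$ are dual feasible for the data formed by these features. At $\lambda_0$, give weight $\nu\pi_j$ to feature $j\ne0$ and weight zero to feature $0$. Since $L\p=\y-\lambda_0\p$, Lemma~\ref{lem:KKT} shows that $\p$ is the dual solution. The corresponding primal solution has weighted Gram matrix $L$, so $L$ is admissible for it by Lemma~\ref{lem:admissible}. Hence the data form a completion. At $\lambda$, give weight $V$ to feature $0$ and weight zero to the others. Lemma~\ref{lem:KKT} shows that $\theta$ is the dual solution.\qed

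\section{Proof of Theorem~\ref{thm:first}}

Write $\theta=\p+(\Delta/\lambda)\bu$. By (\ref{eq:exactpair}), the point $\theta$ lies in $\cD$ if and only if
\begin{equation}\label{eq:scaleddome}
\Delta\big(\|\bu\|^2-\ip{\p}{\bu}\big)\le\ip{\z}{\bu}\le0.
\end{equation}
In particular,
\begin{equation}\label{eq:disc}
\p+\tfrac\Delta\lambda\,\cU\subseteq\cD,\qquad\text{where}\quad\cU=\{\bu\perp\z:\|\bu\|^2\le\ip{\p}{\bu}\}.
\end{equation}
The set $\cU$ is the ball in $\z^\perp$ with center $\p^\perp/2$ and radius $\|\p^\perp\|/2$. The function $\ip{\bh}{\cdot}$ has the unique maximizer $\hat\bu=\|\p^\perp\|\be/2$ on $\cU$. By convexity of $g_\ell$,
\[
\max_{\cD}g_\ell\ge g_\ell(\p)+\tfrac{2\Delta}{\lambda}\ip{\bh}{\hat\bu}.
\]

Now let $\theta$ maximize $g_\ell$ over $\cR$. By (\ref{eq:seq}), we have $\|\bu\|^2+\bu^\top L\bu/(2\lambda)\le\ip{\p}{\bu}$, so $\|\bu\|\le\|\p\|$. By (\ref{eq:scaleddome}), we have $|\ip{\z}{\bu}|\le\Delta\|\p\|^2$. As $\Delta\to0$, every limit point of $\bu$ therefore lies in the compact set
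\[
\cU'=\{\bu\perp\z:\|\bu\|^2+\bu^\top L\bu/(2\lambda_0)\le\ip{\p}{\bu}\}\subseteq\cU.
\]
Since $\|\hat\bu\|^2=\ip{\p}{\hat\bu}$ and $L\hat\bu\ne0$, we have $\hat\bu\notin\cU'$. Hence $m=\max_{\cU'}\ip{\bh}{\cdot}$ is strictly less than $\ip{\bh}{\hat\bu}$. Expanding $g_\ell$ at $\p$, and using Theorem~\ref{thm:nonconvex} and (\ref{eq:omega}), we obtain
\[
s_\ell\le S_\ell+\omega_\ell^2\le g_\ell(\p)+\tfrac{2\Delta}{\lambda}\,m+o(\Delta).
\]
The claim follows with $c=(\ip{\bh}{\hat\bu}-m)/\lambda_0$.\qed

\section{Proof of Theorem~\ref{thm:path}}

By the rank assumption, $\sum_\ell Q_\ell$ is positive definite, so $\cF$ is compact. Also, some $\bar W$ satisfies $X_t\bar\w_t=\y_t$ for all $t$. With $\bar\nu=\|\bar W\|_{2,1}$, we have $\min P_\lambda\le\lambda\bar\nu$ for all $\lambda>0$.

The next lemma collects the generic properties that we need. Its second part is a form of generic strict complementarity \citep[compare][]{Bolte2011}.

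\begin{lemma}\label{lem:generic}
For almost every $\y$, there are $c_0,c_1,\gamma>0$ and $\bar\lambda\in(0,\lmax)$ with the following properties.
\begin{enumerate}
\item If $\lambda>0$ and $P_\lambda(W)\le2\min P_\lambda$, then the matrix $G$ of $W$ satisfies $\lambda+\smin(G)\ge c_0$.
\item If $\lambda\le\bar\lambda$, then the margin of each feature is either zero or at least $\gamma$.
\item If some $N_t\ge2$, then $\|\p^\perp\|\ge c_1$ for every pair exact at $\lambda_0\le\bar\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The columns of $X_t$ span finitely many proper subspaces of $\R^{N_t}$, including $\{0\}$. For almost every $\y$, no $\y_t$ lies in one of them. Suppose that the claim fails for such a $\y$. Then there are $\lambda_j\to0$ and $W_j$, with matrices $G^{(j)}$, such that $\smin(G^{(j)})\to0$ and $P_{\lambda_j}(W_j)\le2\lambda_j\bar\nu$. The last inequality shows that $\|W_j\|_{2,1}\le2\bar\nu$ and that the residuals tend to zero. A limit point $W$ thus has a singular matrix $G$ and satisfies $X_t\w_t=\y_t$ for all $t$. So $\y_t$ lies in the span of $\{\x_\ell^{(t)}:\w^\ell\ne0\}$, and this span must be $\R^{N_t}$. Hence every $G_t$ is positive definite, a contradiction.

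2. For $\theta\in\cF$, let $I(\theta)=\{\ell:g_\ell(\theta)=1\}$. For $\bv\in\R^N$, let $\mathcal I(\bv)$ be the family of sets $I(\theta)$ as $\theta$ ranges over the maximizers of $\ip{\bv}{\cdot}$ on $\cF$. The map $\mathcal I$ takes finitely many values, and its level sets are semialgebraic by the Tarski--Seidenberg theorem. The boundary of a semialgebraic subset of $\R^N$ has dimension less than $N$ \citep[Chapter~2]{Bochnak1998}, and so has measure zero. Hence $\mathcal I$ is constant near almost every $\y$. The support function of $\cF$ is finite and convex, so it is differentiable almost everywhere. Hence, for almost every $\y$, the function $\ip{\y}{\cdot}$ also has a unique maximizer $\bar\theta$ on $\cF$.

Fix such a $\y$. As a projection, $\theta^*(\lambda)$ maximizes $\ip{\y-\lambda\theta^*(\lambda)}{\cdot}$ on $\cF$. Since $\cF$ is compact, $\y-\lambda\theta^*(\lambda)\to\y$ as $\lambda\to0$. Every limit point of $\theta^*(\lambda)$ therefore maximizes $\ip{\y}{\cdot}$, so $\theta^*(\lambda)\to\bar\theta$. Moreover, $I(\theta^*(\lambda))=I(\bar\theta)$ for small $\lambda$, because $\mathcal I$ equals $\{I(\bar\theta)\}$ near $\y$. The features in $I(\bar\theta)$ then have margin zero, and the margins of the others converge to positive limits.

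3. As $\lambda_0\to0$, we have $\p\to\bar\theta$ and $\z\to\y$. It suffices to show that $\bar\theta$ is not a multiple of $\y$. If it is, then it is the largest feasible multiple $\y/\lmax$. Since the origin is strictly feasible, the KKT conditions for $\bar\theta$ express $\y$ as a nonnegative combination of the vectors $Q_\ell\y$ with $g_\ell(\y)=\lmax^2$. Distinct quadratic forms agree only on a null set, so for almost every $\y$ these matrices $Q_\ell$ coincide. Then $\y$ is an eigenvector of some $Q_\ell$ with a positive eigenvalue, and lies in its range. That range has dimension at most $T<N$. So this happens only for $\y$ in a null set.
\end{proof}

We now prove the theorem. Fix $\y$ as in Lemma~\ref{lem:generic}. Let $\rho=\max_\ell\rho_\ell$ and $B=\max_{\theta\in\cF}\|\theta\|$, and set
\[
C=\max\left\{\frac{2}{c_0},\ \frac{4\rho B}{c_0},\ \rho\sqrt{\frac{8\bar\nu}{c_0}}\right\},\qquad\lambda_*=\min\{\bar\lambda,\gamma/C\},\qquad c=\frac{c_1}{2}.
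\]

1. If $\Delta\ge c_0/2$, then $C\Delta\ge1$ and no feature has margin greater than $C\Delta$. Otherwise, Lemma~\ref{lem:generic} at $\lambda_0$ gives $2\lambda+\smin(L)\ge\lambda_0+\smin(G)-\Delta\ge c_0/2$. By (\ref{eq:omega}), we have $2\omega_\ell\le4\rho B\Delta/c_0\le C\Delta$. Now apply part~3 of Theorem~\ref{thm:DQC}.

2. By weak duality, $P_\lambda(W)\le\min P_\lambda+\Gap\le2\min P_\lambda$. Hence $2\lambda+\smin(L)\ge c_0$. Since $\Gap\le\epsilon\lambda\bar\nu$, the bound (\ref{eq:omega}) gives $\omega_\ell^2\le2\rho^2\epsilon\bar\nu/c_0$. Thus $2\omega_\ell\le C\sqrt\epsilon$, and we conclude as before.

3. Here $C\Delta<\gamma$ and $\lambda\le\bar\lambda$. By part~1 and Lemma~\ref{lem:generic}, every feature with positive margin is discarded. No other feature is discarded, because $\hat s_\ell\ge s_\ell\ge g_\ell(\theta^*(\lambda))$.

4. The second largest eigenvalue of $Q_\ell$ is $\chi_\ell^2$. The span of two leading orthonormal eigenvectors contains a unit vector $\bv\perp\z$, and $g_\ell(\bv)\ge\chi_\ell^2$. By (\ref{eq:disc}), which holds for every pair exact at $\lambda_0<\lmax$, the two points
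\[
\theta_\pm=\p+\frac{\Delta}{2\lambda}\big(\p^\perp\pm\|\p^\perp\|\bv\big)
\]
lie in $\cD$. The triangle inequality gives
\[
2\max_{\cD}\sqrt{g_\ell}\ \ge\ \sqrt{g_\ell(\theta_+-\theta_-)}\ \ge\ \frac\Delta\lambda\|\p^\perp\|\chi_\ell\ \ge\ 2c\,\chi_\ell\frac\Delta\lambda.
\]
The last assertion holds with $M=1+1/(c\chi)$, where $\chi$ is the smallest positive $\chi_\ell$. It is vacuous if no $\chi_\ell$ is positive.\qed

\end{document}
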